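# Transporting Nyström Statistics between Dictionaries in Asynchronous Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed kernel bandit algorithms save communication by exchanging statistics embedded with a Nyström dictionary. Under asynchronous communication the dictionary changes while most of the raw data is out of reach, so old statistics must be transported to the new dictionary. The algorithm of Li et al. (2023) treats this step as an exact change of coordinates, which it is not. We ask how much transport must lose, and determine the answer.

After $B$ spectrally accurate dictionaries, a server that compares dictionaries at most $w$ stages apart has minimax squared spectral error $\Theta(B/w+\sqrt B)$, in units of the regularization parameter. For nested dictionaries the answer is $\Theta(\log^2 B)$, and we identify the leading constant. For dictionaries grown by leverage score sampling, the error is bounded independently of $B$, even on adaptively chosen data. The two minimax rates also determine the width of the best confidence intervals. As an application, we prove regret and communication bounds for the statistics that an asynchronous server can actually compute, and remove a dependence on the number of clients from the information gain in the earlier bounds.

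## 1 Introduction

Kernelized contextual bandits model the reward as a function in a reproducing kernel Hilbert space (RKHS). When $N$ clients learn such a function together, sharing every observation costs communication linear in the horizon $T$. The Nyström method avoids this cost. Clients project their data onto the span of a small dictionary and exchange only the resulting covariance matrix and reward vector.

The dictionary has to change as data arrives. A synchronous system can then ask every client to embed its data again (Li et al., 2022), but an asynchronous system cannot. Async-KernelUCB (Li et al., 2023) therefore grows its dictionary incrementally, and lets the server multiply old statistics by a matrix that moves them to the new dictionary. Its analysis rests on the identity, given before equation 5 of that paper, that the transported embeddings equal freshly computed ones.

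No matrix has this property. For the linear kernel on $\mathbb R^2$, the points $(1,a)$ and $(1,-a)$ have the same embedding for the dictionary $\{e_1\}$, and different embeddings for $\{e_1,e_2\}$. Each batch loses a component when it is first embedded. Accuracy of the individual dictionaries does not prevent these losses from adding up. This raises our question: *if every dictionary is accurate for the data seen so far, how accurately can statistics be carried through all of them?*

We measure the loss by the squared spectral distance between the true and transported feature matrices, divided by the regularization parameter. Embedding all the data again would give loss at most $\kappa=\epsilon/(1-\epsilon)$ for an $\epsilon$-accurate dictionary. Our results are as follows, where $\bar q$ is the oversampling factor of ridge leverage score (RLS) sampling.

| Dictionaries | Loss after $B$ stages |
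|---|---|
| Accurate, otherwise arbitrary | $\Theta(B/w+\sqrt B)$, minimax over servers with window $w$ |
| Accurate and nested | $(1+o(1))\,\kappa\,\pi^{-2}\ln^2B$, minimax over all servers |
| Redrawn by RLS sampling at every stage | can be $\Omega(B/\bar q)$ under orthogonal projection |
| Grown by RLS sampling | $O(\log T/\bar q)$ under orthogonal projection |

The two terms in the first row have different causes. The term $\sqrt B$ is information that was never sent. The term $B/w$ is a slow rotation of the dictionaries that cannot be detected by comparing nearby ones. In particular, looking back more than about $\sqrt B$ stages does not improve the rate.

The last row shows that the incremental sampling of Li et al. (2023) is what makes transport safe. We use it to prove guarantees for their algorithm without the identity above.

## 2 Related Works

Most analyses of changing Nyström dictionaries assume that past data can be embedded again. This holds for kernel bandits (Calandriello et al., 2019; 2020; Zenati et al., 2022; Li et al., 2022) and for online kernel regression (Jézéquel et al., 2019). Others avoid transport by restarting when the dictionary changes (Calandriello et al., 2017) or by using fresh data in each epoch (Pavlovic et al., 2024). Sketched statistics have recently been used for asynchronous linear bandits (Yang et al., 2026), where all clients share fixed coordinates.

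Transport does appear in streaming sparse Gaussian processes (Bui et al., 2017; Maddox et al., 2021). It also appears in Li & Liao (2023), who control it through a threshold on each point's residual. The closest guarantees concern online low-rank approximation, where each point is embedded on arrival. Bhaskara et al. (2019) bound the Frobenius error of residual-based sampling. Karnin & Liberty (2015) bound the spectral error of an algorithm that adds eigenvectors of the residual covariance. These are upper bounds for particular algorithms. We know of no earlier minimax result for transport through a given sequence of accurate dictionaries.

Our proofs borrow several classical ideas.

- The nested case combines the distance formula of Arveson (1975) with triangular truncation. The logarithmic norm of the latter, its constant $1/\pi$, and the Fourier method for bounding it are known (Kwapień & Pełczyński, 1970; Angelos et al., 1992; Bhatia, 2000).
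- The undetectable rotation is a discrete geometric phase (Pancharatnam, 1956; Berry, 1984).
- Bounding residual blocks through their cross products is in the spirit of Karnin & Liberty (2015).
- The sampling bound uses the trace exponential method (Ahlswede & Winter, 2002; Tropp, 2011). Matrix martingales were applied to online row sampling by Cohen et al. (2016).
- The treatment of unsent data and stale models adapts He et al. (2022) and Li et al. (2023).

## 3 Preliminaries

### 3.1 Problem Formulation

At step $t\in[T]$, an arbitrary client $i_t\in[N]$ chooses $x_t$ from a set $\mathcal A_t\subseteq\mathcal A\subseteq\mathbb R^d$ and observes $y_t=f(x_t)+\eta_t$. Only this client may then communicate with the server.

**Kernelized Reward Function** We have $f(x)=\langle\theta_\star,\phi(x)\rangle$ in an RKHS $\mathcal H$, with $\|\theta_\star\|\le S$ and $\|\phi(x)\|\le L$. Write $\phi_t=\phi(x_t)$. The noise is $R$-sub-Gaussian conditionally on the past, $i_t$, $x_t$, and the algorithm's random choices so far. Define
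$$\gamma_T=\sup_{x_1,\dots,x_T\in\mathcal A}\tfrac12\ln\det(I+K/\lambda),$$
where $K$ is the kernel matrix of the $T$ points and $\lambda>0$.

**Regret and Communication Cost** The regret is $R_T=\sum_t\big(\max_{x\in\mathcal A_t}f(x)-f(x_t)\big)$. The communication cost $C_T$ counts transmitted scalars.

### 3.2 Nyström Approximation & Transport

**Histories** A *history* consists of batches of points, indexed by $k\in[B]$, and dictionaries $\mathcal S_k$. Each $\mathcal S_k$ is a subset of the first $k$ batches and carries weights $c_{k,s}\ge1$. Let $\Phi_k$ have the features of batch $k$ as rows. A subscript $\le k$ stacks the first $k$ blocks, and $\Phi=\Phi_{\le B}$. Put
$$V_k=\Phi_{\le k}^\top\Phi_{\le k}+\lambda I,\qquad W_k=\sum_{s\in\mathcal S_k}c_{k,s}\phi_s\phi_s^\top+\lambda I.$$
As in Li et al. (2023), the history is *$\epsilon$-accurate*, for $\epsilon\in(0,1)$, if $(1-\epsilon)V_k\preceq W_k\preceq(1+\epsilon)V_k$ for every $k$. It is *nested* if $\mathcal S_1\subseteq\dots\subseteq\mathcal S_B$.

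**Embedded Statistics** Let $O_k=K_{\mathcal S_k,\mathcal S_k}^{-1/2}\Phi_{\mathcal S_k}$, using the pseudo-inverse if necessary. Then $P_k=O_k^\top O_k$ projects onto the span of $\mathcal S_k$. Write $Q_k=I-P_k$ and $P_0=0$. Batch $k$ is embedded as $Z_k=\Phi_kO_k^\top$, and its statistics are $A_k=Z_k^\top Z_k$ and $b_k=Z_k^\top y_k$.

Since $Q_kW_kQ_k=\lambda Q_k$, accuracy implies
$$\|\Phi_{\le k}Q_k\|^2\le\kappa\lambda,\qquad \kappa:=\epsilon/(1-\epsilon).\tag{1}$$

**Transport Loss** The *record* of a server with *window* $w$ consists of all the $Z_k$, all weights, and the kernel matrices $K_{\mathcal S_j,\mathcal S_k}$ for $|j-k|\le w$. Thus $w=1$ describes a server that compares each dictionary with its predecessor, and $w=B$ describes one that compares all dictionaries. Its computation and numerical memory are unlimited.

From its record the server outputs coordinates $\hat Z$ for all the data in the final dictionary. Its *loss* is
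$$\|\Phi-\Psi\|^2/\lambda,\qquad \Psi:=\hat ZO_B,$$
where $\|\cdot\|$ is the spectral norm. Let $\mathcal L_w(B)$ be the infimum over servers of the supremum of the loss over $\epsilon$-accurate histories, for arbitrary kernels. Let $\mathcal L_{\rm nest}(B)$ be the same quantity for nested histories, where the window is irrelevant.

Our lower bounds give the server every individual embedding. Our upper bounds need only $A_k$ and $b_k$.

## 4 Methodology

### 4.1 Algorithm

Each rule below chooses matrices $\mathcal T_k$ and sets $\hat Z_k=Z_k\mathcal T_k$. The transported statistics are then $\sum_k\mathcal T_k^\top A_k\mathcal T_k$ and $\sum_k\mathcal T_k^\top b_k$.

**Projection** At stage $k$, multiply all earlier coordinates by $O_{k-1}O_k^\top$. This rule has window one. For nested dictionaries it gives $\Psi_k=\Phi_kP_k$. In a Gram–Schmidt basis of the dictionary, it then just pads the old statistics with zeros.

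**Consistent Reconstruction** Choose Euclidean vectors for the dictionary points that reproduce the recorded kernel values. Let $O_k'$ and $Q_k'$ be the corresponding operators. Jointly choose matrices $M_k$ such that $\Phi_k':=Z_kM_k$ satisfies
$$\Phi_k'O_k'^\top=Z_k,\qquad \|\Phi_{\le k}'Q_k'\|^2\le\kappa\lambda\qquad\text{for all }k.\tag{2}$$
Set $\mathcal T_k=M_kO_B'^\top$.

The conditions in (2) depend on $Z_k$ only through $A_k$. When $w=B$, the dictionary vectors are known up to isometry and (2) is a convex feasibility problem. We make no efficiency claim for smaller windows.

**Bandit Algorithm** Algorithm 1 is Async-KernelUCB with projection as its transport step. After $k$ communications, define
$$\tilde V_k=\Psi_{\le k}^\top\Psi_{\le k}+\lambda I,\qquad \tilde\theta_k=\tilde V_k^{-1}\Psi_{\le k}^\top y_{\le k},\qquad \tilde\sigma_k(x)=\|\phi(x)\|_{\tilde V_k^{-1}}.$$
Both $\tilde\sigma_k(x)$ and $\tilde\mu_k(x)=\langle\tilde\theta_k,\phi(x)\rangle$ are computed from the padded statistics by the usual Nyström formulas.

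> **Algorithm 1** Async-KernelUCB with padded statistics
>
> **Input:** $\alpha,\bar q,D,\lambda$. At each step, the active client, holding model $j$, does the following.
>
> 1. Play a maximizer of $\tilde\mu_j+\alpha\tilde\sigma_j$, and add the observation to its unsent batch.
> 2. If the sum of $\tilde\sigma_j^2(x_s)$ over this batch exceeds $D$, start the next communication, numbered $k$:
>    - Download $\mathcal S_{k-1}$ and the current statistics.
>    - Form $\mathcal S_k$ by adding each batch point independently with probability $\min\{1,\bar q\tilde\sigma_{k-1}^2(x_s)\}$.
>    - Upload the new dictionary points, $A_k$ and $b_k$. The server pads its statistics and adds these.
>    - Download model $k$ and empty the batch.

### 4.2 Analysis of Transport Loss

Throughout, $B\ge3$. Complete proofs are in the appendix.

**Theorem 4.1** (Arbitrary dictionaries). *For $1\le w\le B$,*
$$\max\Big\{\frac{\epsilon^2(B-1)}{144\,w},\ \Big(\frac{\epsilon}{16}\Big)^4\sqrt B\Big\}\le\mathcal L_w(B)\le\kappa\Big(\frac{8B}{w}+21\sqrt B\Big).$$
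*Consistent reconstruction attains the upper bound. Projection has loss at most $\kappa B$, so for fixed $\epsilon$ it is order-optimal when $w=1$.*

*Proof Sketch.* Consider two histories with the same record. Their difference on batch $k$ is orthogonal to $\mathcal S_k$, while their difference on all earlier batches lies close to its span. New errors are therefore almost orthogonal to old errors, which gives the term $\sqrt B$. The two histories can be aligned only within a window, and each realignment costs $O(\kappa)$.

For the lower bound $B/w$, we build two sequences of dictionaries that rotate in opposite directions but have identical kernel values within every window. For the lower bound $\sqrt B$, we hide one vector from each dictionary, with pairwise correlations of order $B^{-1/2}$. $\square$

**Theorem 4.2** (Nested dictionaries).
$$\kappa\Big(\frac{\ln B-1}{\pi}\Big)^2\le\mathcal L_{\rm nest}(B)\le\kappa\Big(\frac{\ln B}{\pi}+2\Big)^2.$$
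*Projection attains the upper bound.*

Zero padding is therefore asymptotically optimal, including the constant, even among nonlinear rules. The theorem also shows that accuracy and nesting alone cannot give a bounded loss. For that we have to use the way the dictionary is sampled.

**Theorem 4.3** (Sampled dictionaries). *Let $\bar q\ge1$.*

*(a) Suppose batches with at most $T$ points in total are chosen adaptively. Form $\mathcal S_k$ from $\mathcal S_{k-1}$ by adding each point of batch $k$, independently given the past, with probability*
$$p_s\ge\min\{1,\bar q\|Q_{k-1}\phi_s\|^2/\lambda\}.$$
*With probability at least $1-\delta$, projection has loss at most $8\ln(eT/\delta)/\bar q$ at every stage.*

*(b) For each $n\ge200B^2\bar q^2$, there is a dataset of $n$ points with the following property. If it is sent as the first batch and $B$ dictionaries are drawn from it independently, with probabilities $\min\{1,\bar q\|\phi_s\|^2_{V_1^{-1}}\}$, then projection has expected loss at least $B/(9\bar q)$.*

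*Proof Sketch.* In (a), the normalized residuals of the sampled points are orthonormal, so their outer products sum to at most $I$. Up to the factor $\lambda/\bar q$, the conditional expectations of these outer products dominate the covariance of the discarded residuals. A matrix martingale compares the two sums. In (b), each new dictionary shrinks the main direction of the data by a small factor. $\square$

### 4.3 Analysis of Confidence Width, Regret and Communication Cost

The transport loss determines how well the reward function can be estimated. Let $\sigma(x)=\|\phi(x)\|_{V_B^{-1}}$ be the exact standard deviation.

**Theorem 4.4** (Optimal confidence width). *Fix $\epsilon$. Consider either window $w$ with $\omega=(B/w+\sqrt B)^{1/2}$, or nested histories with $\omega=\ln B$. Histories are $\epsilon$-accurate and fixed in advance, and the noise is independent $\mathcal N(0,R^2)$ with $R>0$. An estimator $\hat\mu$ sees the record, the rewards, and the kernel values between the query $x$ and $\mathcal S_B$. There are constants $C_\epsilon,c_\epsilon>0$ for which the following hold.*

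*(a) Some estimator based on transported statistics satisfies, for every history, $f$ and $x$, with probability at least $1-\delta$,*
$$|\hat\mu(x)-f(x)|\le\big(C_\epsilon\,\omega\sqrt\lambda S+2R\sqrt{\ln(2/\delta)}\big)\sigma(x).$$

*(b) For every estimator there are a history, $f$ and $x$ such that, with probability at least $1/3$,*
$$|\hat\mu(x)-f(x)|\ge c_\epsilon\,\omega\sqrt\lambda S\,\sigma(x).$$

By Theorem 4.3(a), Algorithm 1 avoids the factor $\omega$.

**Theorem 4.5.** *Let $D=1/N^2$ and $\bar q\ge8\ln(eT/\delta)$. Set*
$$M=20\bar q\gamma_T+\ln(1/\delta),\qquad \iota=1+2\ln(T/\delta),\qquad \alpha=2\sqrt\lambda S+8R\sqrt{(M+1)\iota}.$$
*With probability at least $1-5\delta$, Algorithm 1 uses at most $M$ dictionary points and $442N^2\gamma_T$ communications, and*
$$R_T\le4N\gamma_TLS+43\,\alpha\sqrt{T\gamma_T}.$$
*For logarithmic $\bar q$, fixed $d$ and $\gamma_T\ge1$, this gives*
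$$R_T=\tilde O\big(N\gamma_TLS+\sqrt T(S\sqrt{\lambda\gamma_T}+R\gamma_T)\big),\qquad C_T=\tilde O(N^2\gamma_T^3).$$

The value of $\bar q$ chosen by Li et al. (2023) satisfies our condition. Our regret bound has additional logarithmic factors, but our information gain is smaller. Theirs is defined with a regularizer of order $\lambda/N^2$, and ours with $\lambda$. For eigenvalues decaying as $m^{-\beta_p}$, this improves the usual bound on the information gain by a factor of about $N^{2/\beta_p}$.

## Conclusions

We determined the minimax cost of carrying embedded statistics through accurate dictionaries. It is polynomial in the number of stages for arbitrary dictionaries and squared-logarithmic for nested ones. Incremental sampling makes the loss bounded, which justifies the design of Async-KernelUCB even though its transport step is inexact.

Our lower bounds are worst-case over kernels, and they concern estimation rather than regret. It remains open whether Theorem 4.1 can be attained efficiently for every window. It is also open whether Theorem 4.3(a) extends to dictionaries that delete points as their leverage scores fall.

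## A Technical Lemmas

**Lemma A.1.** *If $\|\Phi-F\|\le\rho\sqrt\lambda$, then*
$$(1+\rho)^{-2}(\Phi^\top\Phi+\lambda I)\preceq F^\top F+\lambda I\preceq(1+\rho)^2(\Phi^\top\Phi+\lambda I).$$

*Proof.* The vectors $(\Phi v,\sqrt\lambda v)$ and $(Fv,\sqrt\lambda v)$ differ by at most $\rho\sqrt\lambda\|v\|$. Each has norm at least $\sqrt\lambda\|v\|$. $\square$

**Lemma A.2** (Arveson, 1975, finite form). *Prescribe the blocks $X_{ij}$ with $i<j$ of an $n\times n$ block matrix. The remaining blocks can be chosen so that $\|X\|=\max_k\|(X_{ij})_{i\le k<j}\|$.*

**Lemma A.3** (Theorem 1 of Abbasi-Yadkori et al., 2011). *Let $v_1,\dots,v_T\in\mathcal H$ be predictable, let $G_t=\sum_{s\le t}v_sv_s^\top$, and fix $b>0$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{s\le t}v_s\eta_s\Big\|^2_{(bI+G_t)^{-1}}\le R^2\big(\ln\det(I+G_t/b)+2\ln(1/\delta)\big).$$
*On this event, $\|\sum_{s\le t}v_s\eta_s\|^2\le2bR^2(1+2\ln(1/\delta))$ whenever $\operatorname{tr}G_t\le b$.*

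The finite-dimensional theorem applies because Gram–Schmidt coordinates place the $v_s$ in $\mathbb R^T$ predictably. The last statement uses $bI+G_t\preceq2bI$ and $\ln\det(I+G_t/b)\le1$.

**Lemma A.4.** *Let $V\preceq V'$ each be $\lambda I$ plus a positive semidefinite operator of finite rank, and put $g=\ln\det(V^{-1}V')$. Then $V'\preceq e^gV$ and $g\ge\ln(1+\operatorname{tr}V^{-1}(V'-V))$. If $V'=V+\phi\phi^\top$, then $\|\phi\|^2_{V'^{-1}}\le g$.*

*Proof.* If $\mu_i\ge0$ are the eigenvalues of $V^{-1/2}(V'-V)V^{-1/2}$, then $e^g=\prod_i(1+\mu_i)\ge1+\sum_i\mu_i$. The last claim is $\mu/(1+\mu)\le\ln(1+\mu)$. $\square$

We also use three classical inequalities.

- **Hilbert:** the matrix $(1/(i+j+1))_{i,j\ge0}$ has norm at most $\pi$.
- **Bernstein:** $\|p'\|_\infty\le w\|p\|_\infty$ for every trigonometric polynomial $p$ of degree at most $w$.
- **Golden–Thompson:** $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$.

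## B Proof of Theorems in Section 4.2

All examples use the linear kernel on a Euclidean space.

### B.1 Upper Bounds in Theorem 4.1

*Projection.* Let $E^{(k)}$ be the difference between true and transported features after stage $k$. Then
$$E^{(k)}=\begin{bmatrix}E^{(k-1)}\\0\end{bmatrix}P_k+\Phi_{\le k}Q_k.$$
The two terms have orthogonal row spaces. By (1), $\|E^{(k)}\|^2\le\|E^{(k-1)}\|^2+\kappa\lambda$, so the loss is at most $\kappa B$.

*Feasibility of reconstruction.* Take the true dictionaries and $M_k=Z_k^+\Phi_k$. Then $\Phi_k'O_k^\top=Z_kZ_k^+Z_k=Z_k$. The second condition in (2) follows from (1), because each $Z_kZ_k^+$ is an orthogonal projection.

*Error of reconstruction.* Fix any solution of (2), and rescale so that $\kappa\lambda=1$. Define
$$h_k=\|\Phi_{\le k}O_k^\top-\Phi_{\le k}'O_k'^\top\|^2,$$
so that $h_1=0$.

Consider stages $a<b\le a+w$. The true and reconstructed dictionaries have the same joint kernel matrix on stages $a,\dots,b$. After placing both configurations in a large enough space, we can therefore move the reconstruction by an isometry so that $O_k'=O_k$ for $a\le k\le b$. This changes none of the $h_k$.

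Let $E=\Phi_{\le b}-\Phi_{\le b}'$. For $a\le k\le b$, equations (1) and (2) give $E_k=E_kQ_k$ and $\|E_{\le k}Q_k\|\le2$. Hence
$$\|E_{\le a}\|^2\le h_a+4,\qquad \|E_{\le k}E_k^\top\|=\|E_{\le k}Q_k(E_kQ_k)^\top\|\le4.\tag{3}$$

Let $F$ stack $E_{a+1},\dots,E_b$. The matrix $E_{\le a}F^\top$ has at most $w$ block columns, each of norm at most $4$. Its norm is therefore at most $4\sqrt w$. The same bound holds for the block upper triangular part $U$ of $FF^\top$, diagonal included. Since $FF^\top\preceq U+U^\top$, we have $\|F\|^2\le8\sqrt w$. Consequently,
$$h_b\le\|EE^\top\|\le\lambda_{\max}\begin{pmatrix}h_a+4&4\sqrt w\\4\sqrt w&8\sqrt w\end{pmatrix}.$$

Put $X=\max\{h_a,16\sqrt B\}+4$. The eigenvalue above is at most
$$X+\frac{16w}{X-8\sqrt w}\le X+\frac{2w}{\sqrt B}.$$
At most $2B/w$ such steps lead from stage $1$ to stage $B$. Thus
$$h_B\le16\sqrt B+\frac{2B}{w}\Big(4+\frac{2w}{\sqrt B}\Big)=20\sqrt B+\frac{8B}{w}.$$
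Finally, $\|\Phi-\Psi\|^2\le h_B+\|\Phi Q_B\|^2\le h_B+1$. $\square$

### B.2 The Lower Bound $B/w$

Let $J=B-1$ and $\vartheta=\pi/(2J)$. Every sine polynomial $p(\nu)=\sum_{l=1}^wc_l\sin(l\nu)$ satisfies $p(\vartheta)\le w\vartheta\max_\nu p(\nu)$, by Bernstein's inequality and oddness. By separation, $(\sin l\vartheta)_{l\le w}$ lies in $w\vartheta$ times the convex hull of the vectors $(\sin l\nu)_{l\le w}$. There are thus finitely many real $a_r,\nu_r$ with
$$\sum_ra_r^2=w\vartheta,\qquad \sum_ra_r^2\sin(l\nu_r)=\sin(l\vartheta)\quad(0\le l\le w).\tag{4}$$

*The histories.* Regard complex Euclidean space as a real space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Take an integer $n\ge J$, and define $\ell>0$ by $n\ell^2=\epsilon^2\lambda J/(144w)$. For $0\le j\le J$, let
$$v_j^\pm=\ell\big(e^{\mp ij\vartheta},\,(a_re^{\pm ij\nu_r})_r\big).$$
Note that $v_0^+=v_0^-$. For each sign, batch $1$ contains $n$ copies each of $v_0$ and $iv_0$. For $j\ge1$, batch $j+1$ is $\{v_j,iv_j\}$. For $j\ge0$, the dictionary $\mathcal S_{j+1}$ is $\{v_j,iv_j\}$, with weights $n+j$.

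*Accuracy.* At stage $j+1$, replace each pair $(v_l,iv_l)$ in the data by $(\zeta v_j,i\zeta v_j)$. Here $\zeta$ is the complex number of modulus one that matches the first coordinates. The resulting matrix $F$ satisfies $F^\top F+\lambda I=W_{j+1}$.

Each pair changes by an orthogonal pair $(g,ig)$ with $\|g\|^2\le4\ell^2w\vartheta$. There are at most $2n$ pairs, so
$$\|\Phi_{\le j+1}-F\|^2\le8n\ell^2w\vartheta\le\epsilon^2\lambda/9.$$
Lemma A.1 and $(1+\epsilon/3)^2\le1+\epsilon$ give $\epsilon$-accuracy.

*The records agree.* The Hermitian product of $v_{j+l}^\pm$ and $v_j^\pm$ is
$$\ell^2\Big(e^{\mp il\vartheta}+\sum_ra_r^2e^{\pm il\nu_r}\Big).$$
For $l\le w$, equation (4) shows that it is real and independent of the sign. All recorded kernel values and embeddings are therefore the same, and the server returns the same $\hat Z$ for both histories.

*The loss.* Let $\Pi$ project onto the first complex coordinate. That coordinate of $v_J^\pm$ is $\mp i\ell$, so $\Psi_1^+\Pi=-\Psi_1^-\Pi$. The true matrix $\Phi_1\Pi$ is the same for both signs and has norm $\sqrt n\,\ell$. By the triangle inequality, one of the two losses is at least $n\ell^2/\lambda=\epsilon^2(B-1)/(144w)$. $\square$

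### B.3 The Lower Bound $\sqrt B$

**Lemma B.1** (Hidden rows). *Take a history and a matrix $\Delta$ with rows $\Delta_1,\dots,\Delta_B$. Suppose that, for all $k$ and $v$,*
$$\Delta_k\perp\mathcal S_k,\qquad \big|\|v\|_{V_k}-\|v\|_{W_k}\big|\le\tfrac\epsilon8\|v\|_{W_k},\qquad \|\Delta_{\le k}v\|\le\tfrac\epsilon8\|v\|_{W_k}.$$
*Then every server has loss at least $\|\Delta\|^2/\lambda$ on one of two $\epsilon$-accurate histories. They are nested if the original history is nested.*

*Proof.* Introduce new orthonormal directions $g_1,\dots,g_B$ and an integer $n\ge1$. Add to batch $k$ one copy of $g_k$ and $n$ copies of $g_k\pm\Delta_k/\sqrt n$, with the same sign for all $k$. Add $g_1,\dots,g_k$ to $\mathcal S_k$, each with weight $n+1$. Denote the new matrices by $V_k'$ and $W_k'$.

For $v=v_0+\sum_j\beta_jg_j$, with $v_0$ in the original space,
$$\|v\|_{V_k'}^2=\|v_0\|_{V_k}^2+\lambda\|\beta\|^2+\sum_{j\le k}\big[\beta_j^2+(\sqrt n\beta_j\pm\langle\Delta_j,v_0\rangle)^2\big].$$
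Replacing $V_k$ by $W_k$ and $\Delta$ by zero gives $\|v\|_{W_k'}^2$. The two norms therefore differ by at most $\frac\epsilon4\|v\|_{W_k'}$. This implies $\epsilon$-accuracy, since $(1-\epsilon/4)^{-2}\le1+\epsilon$ and $(1+\epsilon/4)^{-2}\ge1-\epsilon$.

Both histories have the same dictionaries, and $g_k\pm\Delta_k/\sqrt n$ projects to $g_k$ in each. The server thus returns the same $\Psi$ for both. Their feature matrices differ by a matrix of norm $2\|\Delta\|$. $\square$

To apply the lemma, take orthonormal vectors $e_0,\dots,e_B$ and set
$$a=\epsilon\sqrt\lambda/16,\qquad c=\epsilon a/16,\qquad d_k=e_0-B^{-1/4}e_k,\qquad \Delta_k=c(e_k+B^{-1/4}e_0).$$
Batch $k$ contains the point $a\,d_k/\sqrt{2B}$. This point alone forms $\mathcal S_k$, with weight $2B^{3/2}$. Batch $1$ also contains $aB^{1/4}e_0$. Then $\Delta_k\perp d_k$, and
$$\|v\|_{W_k}^2=\lambda\|v\|^2+a^2\sqrt B\,\langle d_k,v\rangle^2.$$

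The vectors $aB^{1/4}e_0$ and $aB^{1/4}d_k$ are at distance $a$. The remaining data has Frobenius norm at most $a$. Hence
$$\big|\|v\|_{V_k}-\|v\|_{W_k}\big|\le2a\|v\|\le\tfrac\epsilon8\|v\|_{W_k}.$$
Moreover,
$$\|\Delta_{\le k}v\|\le c\|v\|+cB^{1/4}|\langle e_0,v\rangle|\le2c\|v\|+cB^{1/4}|\langle d_k,v\rangle|\le\frac{2c}{a}\|v\|_{W_k}=\frac\epsilon8\|v\|_{W_k}.$$
Since $\|\Delta\|\ge\|\Delta e_0\|=cB^{1/4}$, Lemma B.1 gives loss at least $(\epsilon/16)^4\sqrt B$. This completes the proof of Theorem 4.1. $\square$

### B.4 Proof of Theorem 4.2

*Upper bound.* Work in the span of the data. Put $n=B+1$ and $P_n=I$, and append a zero batch. Partition the rows by batch and the columns by the projections $P_j-P_{j-1}$.

The error $E$, whose row blocks are $\Phi_kQ_k$, is the strictly upper block triangular part of $\Phi$. Its corner with rows $\le k$ and columns $>k$ is $\Phi_{\le k}Q_k$. By (1) and Lemma A.2, $E$ is also the strictly upper part of a matrix $X$ with $\|X\|\le\sqrt{\kappa\lambda}$. Thus
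$$E=\tfrac12(X-\operatorname{diag}X+X^\sharp),\qquad X^\sharp_{kj}=\operatorname{sgn}(j-k)X_{kj},$$
where $\operatorname{diag}X$ is the block diagonal part.

Let $\nu_l=(2l+1)\pi/n$. For integers $|m|<n$,
$$\operatorname{sgn}(m)=\frac1{in}\sum_{l=0}^{n-1}\cot(\nu_l/2)\,e^{im\nu_l}.$$
Indeed, the cosine terms cancel under $\nu\mapsto2\pi-\nu$. For the sine terms with $m\ge1$, use
$$\cot(\nu/2)\sin m\nu=1+2\sum_{r=1}^{m-1}\cos r\nu+\cos m\nu$$
and the fact that $\sum_l\cos r\nu_l=0$ for $0<r<n$.

Multiplying each block $X_{kj}$ by $e^{i(j-k)\nu}$ preserves the norm. Since $\cot x\le1/x$ on $(0,\pi/2]$,
$$\|X^\sharp\|\le\frac4\pi\sum_{r\le B,\ r\text{ odd}}\frac{\|X\|}{r}\le\frac4\pi\Big(1+\frac{\ln B}{2}\Big)\|X\|.$$
It follows that $\|E\|\le(1+2/\pi+\pi^{-1}\ln B)\sqrt{\kappa\lambda}$.

*Lower bound.* Define $H\in\mathbb R^{B\times B}$ by $H_{kj}=1/(\pi(j-k))$ for $j>k$, and zero otherwise. By Hilbert's inequality, every corner of $H$ with rows $\le k$ and columns $>k$ has norm at most one. Testing on the all-ones vector gives
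$$\|H\|\ge\frac1{\pi B}\sum_{m=1}^{B-1}\frac{B-m}{m}\ge\frac{\ln B-1}{\pi}.$$

Let batch $k$ consist of $z\sqrt\lambda\,e_k$, and keep all these points in the dictionary with weight one. Then $W_k=\lambda(I+z^2P_k)$. For $\Delta=\tau\sqrt\lambda H$ we have $\Delta_k\perp\mathcal S_k$ and
$$\|\Delta_{\le k}W_k^{-1/2}\|^2\le\tau^2\Big(1+\frac{\|H\|^2}{1+z^2}\Big).\tag{5}$$

Take any $\tau^2<\kappa$, and choose $z$ so large that (5) is at most $\kappa$. Add $\pm\Delta_k$ to batch $k$, with a common sign, and leave the dictionaries unchanged. Then $W_k\preceq V_k\preceq(1+\kappa)W_k=W_k/(1-\epsilon)$, so both histories are $\epsilon$-accurate.

Their dictionaries and records agree, so one of the losses is at least $\tau^2\|H\|^2$. Let $\tau^2$ increase to $\kappa$. $\square$

### B.5 Proof of Theorem 4.3

*(a)* Number the points in the order in which their sampling coins $q_s\in\{0,1\}$ are revealed. Let $r_s$ be the component of $\phi_s$ orthogonal to all previously sampled points. Put $u_s=r_s/\|r_s\|$, or $u_s=0$ if $r_s=0$. Both $u_s$ and $p_s$ are known before $q_s$.

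The nonzero sampled $u_s$ are orthonormal, so
$$\sum_sq_su_su_s^\top\preceq I.\tag{6}$$
Use Gram–Schmidt coordinates in $\mathbb R^T$, and define
$$Y_t=\sum_{s\le t}(p_s/2-q_s)u_su_s^\top.$$
Conditionally on the past,
$$\mathbb E\,e^{p_s/2-q_s}=e^{p_s/2}\big(1-p_s(1-e^{-1})\big)\le1.$$
Thus the conditional expectation of $e^{Y_s-Y_{s-1}}$ is at most $I$. By Golden–Thompson, $\operatorname{tr}e^{Y_t}$ is a nonnegative supermartingale starting at $T$.

With probability at least $1-\delta$, Ville's inequality gives $Y_t\preceq\ln(T/\delta)I$ for all $t$. Together with (6),
$$\sum_sp_su_su_s^\top\preceq2\ln(eT/\delta)\,I.$$

An unsampled point in batch $k$ has $p_s<1$, so $\|r_s\|^2\le\|Q_{k-1}\phi_s\|^2\le\lambda p_s/\bar q$. The matrix $G$ with rows $(1-q_s)r_s$ therefore satisfies
$$\|G\|^2\le2\lambda\ln(eT/\delta)/\bar q.$$

The transport error has row blocks $E_k=\Phi_kQ_k=G_kQ_k$. Hence $G_k-E_k=G_k(P_k-P_{k-1})$. These blocks have mutually orthogonal row spaces, so $\|G-E\|\le\max_k\|G_k\|\le\|G\|$. We conclude that $\|E\|\le2\|G\|$. The error at an earlier stage is a submatrix of $E$.

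*(b)* Let $\phi_s=\ell(e_0+\nu e_s)$ for $s\in[n]$, where $\nu^2=2\bar q/B$ and $n\ell^2\nu^2=\lambda$. All but one eigenvalue of the kernel matrix equal $\ell^2\nu^2$, so the leverage scores sum to at most $2$. They are equal by symmetry. The sizes $m_k=|\mathcal S_k|$ are therefore independent, with $\mathbb Em_k\le2\bar q$.

The dictionaries are pairwise disjoint except with probability at most $2B^2\bar q^2/n$. When they are disjoint, each projection multiplies the $e_0$-coordinate of a row outside $\mathcal S_1$ by
$$\langle e_0,P_ke_0\rangle=\frac{m_k}{m_k+\nu^2}.$$
Let $\chi$ be the product of these factors. Independence and Jensen's inequality give $\mathbb E\chi\le(1+1/B)^{-B}\le1/2$.

On the event of disjointness, $\|(\Phi-\Psi)e_0\|\ge\ell\sqrt{n-m_1}\,(1-\chi)$. Therefore
$$\mathbb E\|\Phi-\Psi\|\ge\ell\sqrt n\Big(\frac12-\frac{2\bar q}{n}-\frac{2B^2\bar q^2}{n}\Big)\ge0.48\,\ell\sqrt n.$$
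Since $n\ell^2/\lambda=B/(2\bar q)$, the expected loss is at least $B/(9\bar q)$. $\square$

## C Proof of Theorem 4.4 in Section 4.3

*(a)* Theorems 4.1 and 4.2 provide $\Psi$ with $\|\Phi-\Psi\|\le\rho\sqrt\lambda$, for a known $\rho=O_\epsilon(\omega)$. Put
$$\lambda'=(1+\rho^2)\lambda,\qquad U=\Psi^\top\Psi+\lambda'I,\qquad \hat\theta=U^{-1}\Psi^\top y.$$
Then $V_B\preceq2U$, so $\|\phi(x)\|_{U^{-1}}\le\sqrt2\,\sigma(x)$. Also,
$$\hat\theta-\theta_\star=U^{-1}\big(\Psi^\top(\Phi-\Psi)\theta_\star-\lambda'\theta_\star+\Psi^\top\eta\big).\tag{7}$$

Since $\|U^{-1/2}\Psi^\top\|\le1$, the first two terms contribute at most $2\sqrt{\lambda'}S\|\phi(x)\|_{U^{-1}}$ to the error at $x$. The last term contributes a centered Gaussian with standard deviation at most $R\|\phi(x)\|_{U^{-1}}$. The Gaussian tail bound proves the claim.

*(b)* We use the pairs of histories from Appendix B and let $n\to\infty$.

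For the pair in Appendix B.2, let $f(x)$ be $S$ times the real part of the first coordinate, and query $x=iv_J^\pm$. The query has the same kernel values with $\mathcal S_B$ in both histories, while $f(x)=\pm S\ell$. It is a dictionary point of weight at least $n$, so $\sigma^2(x)\le2/n$. Therefore
$$|f(x)|\ge S\sqrt{n\ell^2/2}\;\sigma(x)=\epsilon S\sqrt{\frac{\lambda(B-1)}{288\,w}}\;\sigma(x).$$
The rewards in batch $1$ have the same law in both histories. The other $2J$ rewards have means tending to zero.

For a pair from Lemma B.1, choose a unit vector $u$ with $\|\Delta u\|=\|\Delta\|$, and set
$$\theta_\star^\pm=\frac S2\Big(u\mp\frac1{\sqrt n}\sum_k\langle\Delta_k,u\rangle g_k\Big),\qquad x=\frac1{\|\Delta\|}\sum_k\langle\Delta_k,u\rangle g_k.$$
For large $n$, $\|\theta_\star^\pm\|\le S$. The original points have the same mean rewards under both signs, and the points $g_k\pm\Delta_k/\sqrt n$ have mean zero. The $B$ points $g_k$ have means tending to zero. Finally, $f^\pm(x)=\mp S\|\Delta\|/(2\sqrt n)$ and $\sigma^2(x)\le2/n$. Hence
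$$|f^\pm(x)|\ge S\|\Delta\|\,\sigma(x)/3.$$

In each pair the total variation distance between the estimator's inputs tends to zero, and the two target values are opposite. For large $n$, on one of the two instances the estimate is therefore zero or of the wrong sign with probability at least $1/3$. Its error is then at least $|f(x)|$.

The first pair gives the term $\sqrt{B/w}$, and the matrix $\Delta$ of Appendix B.3 gives $B^{1/4}$. For nested histories, apply Lemma B.1 to the points $z\sqrt\lambda\,e_k$ of Appendix B.4, with $\tau=\epsilon/16$ and $z\ge\|H\|$. Here $V_k=W_k$, and (5) verifies the remaining hypothesis. This gives the term $\ln B$. $\square$

## D Proof of Theorem 4.5 in Section 4.3

Let $t_k$ be the time of communication $k$. Let $k_t$ be the number of communications up to and including step $t$, and let $\underline k_t$ index the model used at step $t$.

The operators $\tilde V_k$ increase with $k$. Each commutes with $P_k$ and equals $\lambda I$ on the range of $Q_k$. Thus
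$$\|Q_kv\|^2\le\lambda\|v\|^2_{\tilde V_k^{-1}}.\tag{8}$$
In particular, Theorem 4.3(a) applies. Together with Lemma A.1, it shows that with probability at least $1-\delta$,
$$\|\Phi_{\le k}-\Psi_{\le k}\|\le\sqrt\lambda,\qquad \tfrac14V_k\preceq\tilde V_k\preceq4V_k\qquad\text{for all }k.\tag{9}$$
The deterministic estimates below are made on this event.

### D.1 Communication Cost

Let $\bar V_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top$. By the trigger, each client's unsent covariance after step $t$ is at most $D\tilde V_{k_t}$. Hence $\bar V_t\preceq5\tilde V_{k_t}$, and Lemma A.4 gives
$$\sum_t\tilde\sigma_{k_t}^2(x_t)\le5\sum_t\|\phi_t\|^2_{\bar V_t^{-1}}\le10\gamma_T.\tag{10}$$

Call step $t$ *stale* if $\ln\det(V_{\underline k_t}^{-1}V_{k_t})>1$. At any other step, Lemma A.4 and (9) give $\tilde\sigma^2_{\underline k_t}(x_t)\le16e\,\tilde\sigma^2_{k_t}(x_t)$. Therefore
$$\sum_{t\text{ not stale}}\tilde\sigma^2_{\underline k_t}(x_t)\le440\gamma_T.\tag{11}$$

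The batches of one client correspond to disjoint intervals of communication indices. The log-determinant grows by at most $2\gamma_T$ in total. So at most $2N\gamma_T$ batches, including unfinished ones, contain a stale step. Every other completed batch contributes more than $D$ to (11). The number of communications is thus at most $2N\gamma_T+440\gamma_T/D\le442N^2\gamma_T$.

For the dictionary size, put $a_k=\operatorname{tr}(V_{k-1}^{-1}\Phi_k^\top\Phi_k)$. The sum of $\tilde\sigma_{k-1}^2$ over the non-triggering points of batch $k$ is at most $D\le1$. Hence the sampling probabilities in that batch sum to at most
$$\bar q\min\{2,4a_k\}\le5\bar q\ln(1+a_k).$$
Lemma A.4 now gives $\sum_sp_s\le10\bar q\gamma_T$.

The process $\exp(\sum_s(q_s-2p_s))$ is a supermartingale. Except with further probability $\delta$, the dictionary size is therefore at most $2\sum_sp_s+\ln(1/\delta)\le M$. Each communication transfers $O(M^2+dM+1)$ scalars.

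### D.2 Confidence Ellipsoid

As in (7), the first bound in (9) gives
$$\|\tilde\theta_k-\theta_\star\|_{\tilde V_k}\le2\sqrt\lambda S+\|\Psi_{\le k}^\top\eta_{\le k}\|_{\tilde V_k^{-1}}.$$
A point's embedding is fixed only when it is uploaded, so it need not be predictable when its reward is drawn. To handle this, let $\xi_t$ be the sum of $\phi_s\eta_s$ over the observations still unsent after step $t$. Then
$$\Psi_{\le k}^\top\eta_{\le k}=\sum_{s\le t_k}\phi_s\eta_s-\sum_{s\le t_k}Q_{k_s}\phi_s\eta_s+\sum_{j\le k}(P_j-P_{j-1})\xi_{t_j-1}-P_k\xi_{t_k}.\tag{12}$$

To check (12), consider one observation $s\le t_k$. The first two sums give it the coefficient $P_{k_s}$. If it is uploaded at communication $j\le k$, the third sum raises this to $P_j$. Otherwise the third sum raises it to $P_k$, and the last term cancels it.

We bound the four terms in the $\tilde V_k^{-1}$-norm, simultaneously for all $k$.

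*First term.* Lemma A.3 and $\bar V_{t_k}\preceq5\tilde V_k$ give the bound $R\sqrt{10(\gamma_T+\ln(1/\delta))}$, except with probability $\delta$.

*Second term.* The trigger and the sampling probabilities at step $s$ do not use $y_s$. We may therefore reveal that step's coins before $\eta_s$, which makes $v_s=\lambda^{-1/2}Q_{k_s}\phi_s$ predictable. By (8) and (10), $\sum_s\|v_s\|^2\le10\gamma_T$. Lemma A.3 gives the bound $R\sqrt{20\gamma_T\iota}$, except with probability $\delta$.

*Third and fourth terms.* For each $o\in[T]$, let $v_s=\tilde V_{\underline k_s}^{-1/2}\phi_s$ if $s$ belongs to a batch whose first step is $o$, and $v_s=0$ otherwise. Apply Lemma A.3 with $b=D$ and failure probability $\delta/T$. At most $N$ batches are unsent at any time. Except with probability $\delta$, we obtain
$$\|\xi_t\|_{\tilde V_{k_t}^{-1}}\le NR\sqrt{2D\iota}=R\sqrt{2\iota}\qquad\text{for all }t.$$
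This bounds the fourth term.

The summands of the third term are orthogonal, and at most $M$ of them are nonzero. By (8), each has squared norm at most $\|Q_{j-1}\xi_{t_j-1}\|^2\le2\lambda R^2\iota$. The third term is therefore at most $R\sqrt{2M\iota}$.

The four bounds sum to at most $8R\sqrt{(M+1)\iota}$. Hence $\|\tilde\theta_k-\theta_\star\|_{\tilde V_k}\le\alpha$ for all $k$. The total failure probability is at most $5\delta$.

### D.3 Cumulative Regret

By optimism, the regret at step $t$ is at most $2\alpha\tilde\sigma_{\underline k_t}(x_t)$. It is also at most $2LS$.

There are at most $2N\gamma_T$ stale triggering steps, and they contribute at most $4N\gamma_TLS$. The stale non-triggering steps have total variance at most $2N\gamma_TD\le2\gamma_T$. Combining this with (11) and the Cauchy–Schwarz inequality gives
$$R_T\le4N\gamma_TLS+2\alpha\sqrt{442\,T\gamma_T}\le4N\gamma_TLS+43\,\alpha\sqrt{T\gamma_T}.\qquad\square$$
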